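# Short Proofs for Fair Compensation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stovall (2021) characterizes three rules for dividing the output of a firm that assigns its workers to tasks: the Egalitarian, Shapley Value, and Individual Contribution rules. We prove all three characterizations in full and simplify two of the proofs. The Egalitarian compensation at a given problem follows from one use of Efficiency, one use of Symmetry, and two uses of Group Productivity Monotonicity, however large the firm. For every firm with at least two workers, there is a problem at which none of these counts can be lowered. Consistency of the Individual Contribution rule, originally proved with two lemmas and a double count, follows from one conditional expectation. For the Shapley Value rule we give the classical argument and claim no improvement on it.

## 1 Introduction

How much argument does it take to get from principles of fairness to a pay scale? Consider a firm that knows what each worker would produce in each task. It assigns the tasks so as to maximize output, and then has to divide that output. It might split the output equally, pay each worker her Shapley value, or let each worker keep what she produces.

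The main result of Stovall (2021) identifies the principle behind each choice. Together with Efficiency, Symmetry and Group Productivity Monotonicity characterize the Egalitarian rule (Theorem 1), Balanced Impact characterizes the Shapley Value rule (Theorem 2), and Consistency characterizes the Individual Contribution rule (Theorem 3). We prove both directions of each theorem on the original domain, starting from the definitions.

For Theorem 1, Stovall shows that workers are paid equally one pair at a time. He builds a new productivity matrix for each pair and proves that compensation stays fixed as the matrix changes. We treat all workers at once, using a firm of identical workers and its entrywise minimum with the given firm. The proof then reduces to one chain of inequalities. Measured by how often the axioms are used, it is the best possible in the worst case (Proposition 1).

For Theorem 3, nearly all the work lies in checking that the Individual Contribution rule is consistent, and this is the longest argument behind Stovall's three theorems (his Appendix A, item 19). It uses a product decomposition of sets of optimal assignments, a lemma on their cardinalities, and sums over two nested partitions. We condition on the tasks of the departing workers as well as on the set of tasks left to the others. After that there is nothing to count, and neither lemma is needed.

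We know of no earlier proofs of these two theorems other than Stovall's. Theorem 2 is different, since it adapts a theorem of Myerson (1980) whose proof is already short. We include it, along with the direction that Stovall omits, so that the whole result is proved in one place. The uniqueness argument is Myerson's, the random queue is due to Shapley (1953), and averaged second differences go back at least to Owen (1972). Hart and Mas-Colell (1989) give another short route through a potential function.

Our other two proofs also have debts. Lowering and then raising productivities while protecting an optimal assignment is Stovall's idea, and with two workers our firm of identical workers is the one he constructs. Deriving equality from monotonicity by comparison with a symmetric problem is familiar from bargaining theory (Kalai, 1977). Related characterizations are given by Chen and Maskin (1999) for production economies and by van den Brink (2007) for coalitional games. In Theorem 3, the uniqueness argument is Stovall's, and conditioning on everything outside a block is a standard device in probability.

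## 2 Framework

The model is that of Stovall (2021). A *compensation problem* $(I,T,p)$ consists of nonempty finite sets $I,T\subset\mathbb N$ of workers and tasks, with $|I|\le |T|$, and a *productivity matrix* $p\in\mathbb R_+^{I\times T}$. Worker $i$ produces $p_i^t$ in task $t$. We write $p_i$ for row $i$ and $p_{-i}$ for the matrix without that row. A set in the subscript or superscript restricts $p$ to those workers or tasks. The symbol $\geqq$ compares vectors or matrices entry by entry.

An *assignment* is an injection $a:I\to T$, and it *yields* $\sum_{i\in I}p_i^{a(i)}$. Let $y(I,T,p)$ be the largest yield, and let $A^*(I,T,p)$ be the set of *optimal* assignments, those that attain it. Clearly $y$ is nondecreasing in $p$.

A *compensation rule* $R$ selects for each problem a vector $R(I,T,p)\in\mathbb R_+^I$ with

$$
\sum_{i\in I}R_i(I,T,p)\le y(I,T,p). \tag{1}
$$

When $I$ and $T$ are fixed, we write $y(p)$ and $R(p)$.

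## 3 Main Results

We begin with two basic axioms.

**Efficiency.** Inequality (1) holds with equality at every problem.

**Symmetry.** At every problem, $p_i=p_j$ implies $R_i(I,T,p)=R_j(I,T,p)$.

### 3.1 The Egalitarian Rule

**Egalitarian Rule.** Worker $i$ receives $E_i(I,T,p):=y(I,T,p)/|I|$.

The axiom behind this rule says that nobody loses when productivities rise.

**Group Productivity Monotonicity.** For any two problems $(I,T,p)$ and $(I,T,p')$ with $p\geqq p'$, we have $R(I,T,p)\geqq R(I,T,p')$.

**Theorem 1.** *A compensation rule satisfies Efficiency, Symmetry, and Group Productivity Monotonicity if and only if it is the Egalitarian rule.*

*Proof.* The rule $E$ is efficient and symmetric by definition, and it is monotone because $y$ is.

Conversely, let $R$ satisfy the axioms. Fix $(I,T,p)$ and an optimal assignment $a$, and put $n=|I|$ and $Y=y(p)$. Let $q$ be the matrix in which everyone performs each task exactly as well as the worker assigned to it:

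$$
q_i^{a(j)}=p_j^{a(j)}\quad\text{for all } i,j\in I,\qquad q_i^t=0\quad\text{for } t\notin a(I).
$$

The rows of $q$ are identical, and each sums to $Y$. No assignment uses a task twice, so $y(q)\le Y$. Symmetry and (1) then give $R_i(q)\le Y/n$ for every $i$.

Let $m$ be the entrywise minimum of $p$ and $q$. The assignment $a$ still yields $Y$ under $m$. By Efficiency at $m$, and Group Productivity Monotonicity for $p\geqq m$ and $q\geqq m$,

$$
Y\;\le\;\sum_{i\in I}R_i(m)\;\le\;\sum_{i\in I}\min\{R_i(p),\,Y/n\}.
$$

This forces $R_i(p)\ge Y/n$ for every $i$, and (1) gives $R(p)=E(p)$. ∎

The proof needs Symmetry only for firms in which *all* workers are identical, so the theorem also holds with that weaker axiom.

We can make precise how little the proof uses. An *instance* of Efficiency or Symmetry is what that axiom requires at one problem. An instance of Group Productivity Monotonicity is what it requires at one pair of problems. A set of instances *forces equal division at* $(I,T,p)$ if every compensation rule that meets them agrees with $E$ there. The proof above forces equal division at any given problem with four instances. The next result, proved in the Appendix, shows that fewer will not always do. None of the three theorems depends on it.

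**Proposition 1.** *Let $2\le |I|\le |T|$, and let $p_i^t=i$ for all $i\in I$ and $t\in T$. Any set of instances of the three axioms that forces equal division at $(I,T,p)$ contains at least one instance of Efficiency, at least one of Symmetry, and at least two of Group Productivity Monotonicity.*

### 3.2 The Shapley Value Rule

Given $(I,T,p)$, put $v(J)=y(J,T,p_J)$ for nonempty $J\subset I$, and $v(\emptyset)=0$.

**Shapley Value Rule.** Worker $i$ receives

$$
SV_i(I,T,p):=\sum_{J\subset I\setminus\{i\}}\frac{|J|!\,(|I|-|J|-1)!}{|I|!}\,\bigl[v(J\cup\{i\})-v(J)\bigr].
$$

The corresponding axiom says that any two workers affect each other's pay by the same amount.

**Balanced Impact.** At every problem, any distinct $i,j\in I$ satisfy

$$
R_i(I,T,p)-R_i(I\setminus\{j\},T,p_{-j})=R_j(I,T,p)-R_j(I\setminus\{i\},T,p_{-i}).
$$

**Theorem 2.** *A compensation rule satisfies Efficiency and Balanced Impact if and only if it is the Shapley Value rule.*

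*Proof.* Arrange $I$ in a uniformly random queue, and let $P_i$ be the set of workers ahead of $i$. The coefficient in the definition of $SV_i$ is the probability that $P_i=J$, so

$$
SV_i(I,T,p)=\mathbb E\bigl[v(P_i\cup\{i\})-v(P_i)\bigr].
$$

These increments are nonnegative, since an added worker can take an unused task. In every queue they sum to $v(I)$. Thus $SV$ is an efficient compensation rule.

Deleting $j$ leaves a uniformly random queue of $I\setminus\{j\}$. Hence $SV_i(I,T,p)-SV_i(I\setminus\{j\},T,p_{-j})=\mathbb E[D_{ij}]$, where $D_{ij}=0$ if $j$ is behind $i$, and otherwise

$$
D_{ij}=v(K\cup\{i,j\})-v(K\cup\{j\})-v(K\cup\{i\})+v(K),\qquad K=P_i\setminus\{j\}.
$$

Exchanging the places of $i$ and $j$ preserves the distribution of the queue, and $D_{ji}$ after the exchange equals $D_{ij}$ before it. So $\mathbb E[D_{ij}]=\mathbb E[D_{ji}]$, which is Balanced Impact.

Conversely, suppose $R\ne SV$ satisfies both axioms, and take a problem with the fewest workers at which the two rules differ. They agree on smaller problems, so subtracting their Balanced Impact equations shows that $R_i(I,T,p)-SV_i(I,T,p)$ does not depend on $i$. By Efficiency these differences sum to zero. They therefore all vanish, a contradiction. ∎

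### 3.3 The Individual Contribution Rule

In this subsection, $a$ is drawn uniformly from $A^*(I,T,p)$. Thus $\mathbb E$ stands for the average $|A^*(I,T,p)|^{-1}\sum_{a\in A^*(I,T,p)}$ that appears in Stovall's definitions.

**Individual Contribution Rule.** Worker $i$ receives $IC_i(I,T,p):=\mathbb E\bigl[p_i^{a(i)}\bigr]$.

The last axiom says that, on average, a worker's pay is unchanged when the firm shrinks to a group containing her and the tasks of that group.

**Consistency.** At every problem, and whenever $i\in I'\subset I$,

$$
R_i(I,T,p)=\mathbb E\Bigl[R_i\bigl(I',a(I'),p_{I'}^{a(I')}\bigr)\Bigr].
$$

**Theorem 3.** *A compensation rule satisfies Efficiency and Consistency if and only if it is the Individual Contribution rule.*

*Proof.* The rule $IC$ is efficient because every optimal assignment yields $y(I,T,p)$.

For Consistency, fix $i\in I'\subset I$. Let $Z$ record the set $T'=a(I')$ and the task of each worker outside $I'$. Given $Z$, an assignment is completed by choosing any bijection from $I'$ to $T'$. The outsiders' output is the same in all completions, and some completion is optimal. So a completion is optimal exactly when its bijection lies in $A^*(I',T',p_{I'}^{T'})$. Conditional on $Z$, the restriction of $a$ to $I'$ is therefore uniform on that set, and

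$$
\mathbb E\bigl[p_i^{a(i)}\mid Z\bigr]=IC_i\bigl(I',a(I'),p_{I'}^{a(I')}\bigr).
$$

Taking expectations gives Consistency.

Conversely, let $R$ satisfy both axioms and take $I'=\{i\}$. By Efficiency, $R$ pays $p_i^{a(i)}$ in the reduced problem. Consistency then reads $R_i(I,T,p)=\mathbb E[p_i^{a(i)}]=IC_i(I,T,p)$. ∎

## 4 Discussion

The short proofs show which features of the model matter. Theorem 1 uses the freedom to vary productivities only through the matrices $q$ and $m$. It therefore holds on any smaller domain that contains these two matrices along with each $p$. Examples are integer productivities, productivities in $\{0,1\}$, and productivities below a common bound.

Theorem 3 rests on the fact that rearranging one group's tasks among its members leaves everyone else's output alone. With synergies between workers, an extension that Stovall raises, this fact can fail, and our argument would no longer apply.

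## Appendix

### A Proof of Proposition 1

Note that $y(p)>0$. The rule that always pays zero satisfies Symmetry and Group Productivity Monotonicity. The rule that gives all output to the lowest-numbered worker satisfies Efficiency and Group Productivity Monotonicity. Both differ from $E$ at $p$, so an instance of Efficiency and an instance of Symmetry are needed.

Now fix any single instance of Group Productivity Monotonicity. It suffices to find an efficient and symmetric rule that meets it and differs from $E$ at $p$.

Choose a nonnegative vector $x\ne E(p)$ whose entries sum to $y(p)$. Since $|I|\ge2$ and $y(p)>0$, we may take $x$ as close to $E(p)$ as we like. Let $R$ pay $x$ at $(I,T,p)$ and agree with $E$ elsewhere. This rule is efficient, and it is symmetric because the rows of $p$ are distinct. It meets the given instance unless, possibly, that instance compares $(I,T,p)$ with some $(I,T,p')$ where $p'\ne p$. Two cases remain.

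If $y(p')\ne y(p)$, then $E(p)$ and $E(p')$ satisfy the required inequality strictly in every coordinate. So $R$ meets the instance when $x$ is close enough to $E(p)$.

If $y(p')=y(p)$, change $R$ so that it also pays $x$ at $p'$. Then $R$ is efficient and meets the instance. For Symmetry, we check that the rows of $p'$ are distinct. Every assignment yields $y(p)$ under $p$. If $p'\geqq p$, an assignment using a strictly raised entry would yield more than $y(p)$ under $p'$, which is impossible. Hence $p\geqq p'$. An optimal assignment for $p'$ yields $\sum_{i\in I}i$, while worker $i$ produces at most $i$, so each worker $i$ produces exactly $i$. The largest entry in row $i$ of $p'$ is therefore $i$, and the rows are distinct. ∎

## References

Chen, M. A. and E. S. Maskin (1999), "Bargaining, production, and monotonicity in economic environments." *Journal of Economic Theory*, 89, 140–147.

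Hart, S. and A. Mas-Colell (1989), "Potential, value, and consistency." *Econometrica*, 57, 589–614.

Kalai, E. (1977), "Proportional solutions to bargaining situations: Interpersonal utility comparisons." *Econometrica*, 45, 1623–1630.

Myerson, R. B. (1980), "Conference structures and fair allocation rules." *International Journal of Game Theory*, 9, 169–182.

Owen, G. (1972), "Multilinear extensions of games." *Management Science*, 18, P64–P79.

Shapley, L. S. (1953), "A value for $n$-person games." In *Contributions to the Theory of Games II* (H. W. Kuhn and A. W. Tucker, eds.), 307–317, Princeton University Press.

Stovall, J. E. (2021), "Fair compensation." arXiv:2109.04583.

van den Brink, R. (2007), "Null or nullifying players: The difference between the Shapley value and equal division solutions." *Journal of Economic Theory*, 136, 767–775.
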